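\documentclass[10pt]{article}
\usepackage[a4paper,margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\xs}{x^\star}
\newcommand{\Nr}{N_{\rm ran}}
\newcommand{\Nd}{N_{\rm det}}

\title{The Price of Rate Transfer: Optimal Oracle Complexity from
Continuous-Time Lyapunov Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A Lyapunov inequality shows that a differential equation converges at some
rate $\lambda$. We determine how many evaluations of the drift an algorithm
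needs to realize this convergence. Let the drift be $L$-Lipschitz, let the
Lyapunov function be smooth, well conditioned and unknown to the algorithm,
and put $\kappa=L/\lambda$. The dimension-free cost of relative accuracy
$\epsilon$ is $\Theta(\kappa^{2}\log(1/\epsilon))$ for deterministic algorithms
and $\Theta(\kappa^{4/3}\log(1/\epsilon))$ for randomized algorithms. Thus no
general method preserves the continuous-time rate, Euler's method is optimal
among deterministic methods, and randomization gives a polynomial gain. We
also find the exact dependence on the noise variance, on the curvature of the
Lyapunov function and on higher smoothness of the drift. For Lipschitz drifts
an optimal algorithm is the extragradient method with an exponentially
distributed first step.
\end{abstract}
\noindent\textbf{Keywords:} Stochastic Approximation, Lyapunov Functions,
Oracle Complexity

\section{Introduction}

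Convergence is often easier to prove for a differential equation than for an
algorithm. A rate in continuous time, however, is not a count of operations.
We ask what it costs to turn the first into the second.

Let $H(x)$ be a noisy evaluation of a drift $b(x)$, with covariance
$\sigma(x)\sigma(x)^\top$. The basic recursion and its associated stochastic
differential equation (SDE) are
\begin{equation}\label{eq:rm}
X_{n+1}=X_n+\alpha_nH(X_n),\qquad
dZ_t=b(Z_t)\,dt+\sqrt{\alpha(t)}\,\sigma(Z_t)\,dB_t .
\end{equation}
Here $t_n=\sum_{i<n}\alpha_i$, and $\alpha(t)=\alpha_n$ on $[t_n,t_{n+1})$.
Suppose the generator of the SDE satisfies
$\mathcal L_tV\le-\lambda V+g(t)$. Under regularity and moment conditions,
\citet{walton} proves
\[
\text{Transferred bound:}\qquad
\E V(X_n)\le e^{-\lambda t_n}\E V(X_0)
+\int_0^{t_n}e^{-\lambda(t_n-s)}\{g(s)+C\alpha(s)\}\,ds .
\]
This suggests a general programme: design a method in continuous time, check
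one inequality by calculus, and let a transfer theorem do the rest.

The efficiency of that programme depends on how large the steps can be, which
is hidden in the constant $C$ and the moment conditions. If $b$ is
$L$-Lipschitz, the natural hope is to take steps of order $1/L$. The error
would then halve every $O(\kappa)$ evaluations, where $\kappa=L/\lambda$. The
recursion in \eqref{eq:rm} can need order $\kappa^2$ evaluations, but it is
only one of many ways to use the drift.

We find the best possible cost over all algorithms. Suppose that
$b\cdot\nabla V\le-\lambda V$, that $V(x)\ge\|x-\xs\|^2$, and that the Hessian
of $V$ is bounded by a large absolute constant. Let the noise variance be at
most $\varsigma^2$. The number of evaluations needed to reduce $\E V$ from
$\Delta$ to $\epsilon$ has order
\[
\text{Randomized:}\quad
\kappa^{4/3}\log\frac\Delta\epsilon+\frac{\varsigma^2}{\lambda^2\epsilon},
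\qquad\qquad
\text{Deterministic, no noise:}\quad
\kappa^{2}\log\frac\Delta\epsilon .
\]
The lower bounds allow adaptive queries anywhere in the space and unlimited
computation. The algorithm need not follow a trajectory. The randomized bound
is attained by
\begin{equation}\label{eq:eg}
G_n=H(X_n),\qquad Y_n=X_n+\tau_nG_n,\qquad
X_{n+1}=Y_n+\alpha_n\{H(Y_n)-G_n\},
\end{equation}
where $\tau_n$ is exponential with mean $\alpha_n$.
Theorem~\ref{thm:main} gives the full statement, which covers drifts with any
fixed number of derivatives and is also sharp in the Hessian bound on $V$.
Theorem~\ref{thm:transfer} gives the finite-time SDE transfer bound behind the
algorithm.

We illustrate the upper bound on weakly damped dynamics with a nonconvex
energy and on stochastic Heavy Ball. The lower bound has a consequence for the
programme as a whole. A proof that achieves cost $O(\kappa)$ must use something
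about the problem beyond a smooth Lyapunov function and a finite number of
derivative bounds on the drift.

\subsection{Related work}

The use of differential equations in stochastic approximation goes back to
\citet{ljung}. In optimization, \citet{su} and \citet{wibisono} made
continuous models a standard route to accelerated methods, and raised the
problem of discretizing them without losing the rate. \citet{zhangrk} showed
that Runge--Kutta methods retain more of an accelerated rate as their order
increases. Our deterministic upper bound is the same type of argument, and we
do not claim it as new. For drifts that contract in a norm, \citet{bullo}
review bounds of order $\kappa^2$ for Euler's method and $\kappa^{3/2}$ for the
extragradient method. A norm is convex, and convex Lyapunov functions form an
easier class; see Remark~\ref{rem:convex}.

Earlier negative results on discretization concern particular families of
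schemes. \citet{sanzserna} exhibit discretizations that fail to inherit a
Lyapunov function. \citet{muehlebach} and \citet{ushiyama22,ushiyama25}
normalize the time scale of the equation, and the latter authors use linear
stability to show that explicit integrators cannot exceed the normalized rate.
In our setting the normalized rate is $1/\kappa$. We show that, in the worst
case, every algorithm falls polynomially short of it.

Randomization is known to help in numerical integration. With $r$
derivatives it raises the optimal order from $r$ to $r+1/2$, both for
quadrature \citep{bakhvalov} and for initial value problems on a fixed interval
\citep{kacewicz,heinrich}. For $r=1$, inserting that order into a pathwise error
bound gives the exponent $5/3$ rather than $4/3$. Lower bounds for integration
do not by themselves apply here, since an equilibrium may be found without
computing any trajectory.

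Several ingredients of our proofs come from elsewhere. With
$\tau_n=\alpha_n$, recursion \eqref{eq:eg} is the extragradient method of
\citet{korpelevich}. Randomized midpoints are used by \citet{shenlee} for
sampling and by \citet{luo} to debias extragradient steps. The exponential
identity \eqref{eq:exp} is used by \citet{zhangcutkosky} for nonsmooth
optimization, and exponential clocks underlie the continuized method of
\citet{even}. The lower bound uses a hidden tube in the spirit of \citet{hpv},
the bump functions of \citet{bakhvalov}, and the familiar device of revealing
hidden directions a few at a time \citep{nemirovski,carmon}. The main new work
is to combine these in a vector field that has a single equilibrium and a
global smooth Lyapunov function with the required constants.

\section{The randomized transfer framework}

\subsection{Notation}

Vectors carry the Euclidean norm, and derivatives carry the induced operator
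norm. We write $B(x,\rho)$ for an open ball. An integer $r\ge1$, the smoothness
order of the drift, is fixed throughout. A \emph{constant} is a positive number
that depends only on $r$. The letters $c,C$ denote constants that may change
between occurrences, and $\asymp$ means equality up to constant factors.

\subsection{The oracle and the associated SDE}

A query at $x\in\R^d$ returns a vector $H(x)$. Given everything that has
happened before, it has mean $b(x)$ and covariance $\sigma(x)\sigma(x)^\top$.
Each occurrence of $H$ denotes a fresh query. An algorithm chooses each query,
and finally an output $\hat x$, as a measurable function of earlier answers and
of a random seed. It is deterministic if it has no seed. It knows the numerical
parameters of the problem, but has no access to the Lyapunov function. This
reflects the usual situation, in which $V$ is written in terms of the unknown
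solution.

The generator of the SDE in \eqref{eq:rm} is
\[
\mathcal L_tV=b\cdot\nabla V
+\tfrac12\alpha(t)\tr(\sigma\sigma^\top\nabla^2V).
\]
If $\tr(\sigma\sigma^\top)\le\varsigma^2$ and $\|\nabla^2V\|\le K$, the second
term is at most $K\varsigma^2\alpha(t)/2$ in absolute value. Hence the drift
inequality
\begin{equation}\label{eq:drift}
b\cdot\nabla V\le-\lambda V
\end{equation}
is equivalent to having
$\mathcal L_tV\le-\lambda V+K\varsigma^2\alpha(t)/2$ for every choice of
stepsizes. Both examples of \citet{walton} have this form.

\subsection{The transfer mechanism}\label{sec:mechanism}

\noindent\emph{An exact identity.}
Let $\tau$ be exponential with mean $h$. If $\varphi$ and $\varphi'$ grow at
most polynomially, integration by parts gives
\begin{equation}\label{eq:exp}
\E\varphi(\tau)=\varphi(0)+h\,\E\varphi'(\tau).
\end{equation}
Take any polynomial curve $\pi$ with $\pi(0)=x$, independent of $\tau$, and set
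\begin{equation}\label{eq:step}
Y=\pi(\tau),\qquad \Xi=H(Y)-\pi'(\tau),\qquad X^+=Y+h\Xi .
\end{equation}
By \eqref{eq:exp}, moving from $x$ to $Y$ changes $\E V$ by
$h\E[\nabla V(Y)\cdot\pi'(\tau)]$. The correction $h\Xi$ cancels this term
exactly and replaces it by $h\E[\nabla V(Y)\cdot b(Y)]$. The drift and the
gradient of $V$ are now evaluated at the same point, so \eqref{eq:drift}
applies. The error of the curve enters only through the second-order term
$Kh^2\E\|\Xi\|^2/2$.

\smallskip\noindent\emph{The scheme of order $r$.}
We build the curve by Picard iteration. Let $s_i=ih/r$ for $0\le i<r$, and let
$l_i$ be the Lagrange basis polynomials for these nodes. Put $\pi_0(t)=x$ and
\begin{equation}\label{eq:picard}
\pi_{j+1}(t)=x+\sum_{i=0}^{r-1}H(\pi_j(s_i))\int_0^tl_i(s)\,ds,
\qquad \pi=\pi_r .
\end{equation}
The \emph{scheme of order $r$} obtains $X_{n+1}=X^+$ from \eqref{eq:step} and
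\eqref{eq:picard}, with $x=X_n$ and $h=\alpha_n$. It makes $r^2+1$ queries per
step. For $r=1$ it is \eqref{eq:eg}. In that case, without noise, $\Xi$ has size
$L^2h\|x-\xs\|$. The relative loss per step is then $K(Lh)^4$, against a gain
of $\lambda h$. Balancing the two gives $Lh\asymp(K\kappa)^{-1/3}$.

\smallskip\noindent\emph{Why no method does better.}
Our hard drift has three groups of coordinates. The first is a clock. The
second is a register that is repeatedly erased, made to integrate a signal $F$,
and amplified. When the register holds the amplified integral, the third group
moves towards the equilibrium. The flow computes this integral in time
$O(\kappa/L)$, whereas an algorithm must recover it from point values of $F$.

There is a topological obstacle. The clock is confined to a ball, so it must
stop somewhere, and the drift at that point has to disclose the way to the
equilibrium. We put the stopping point at the far end of a long hidden curve.
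The curve is much longer than the distance any trajectory needs to travel.

\section{Optimal rate transfer under primitive assumptions}

\subsection{Primitive assumptions}

\begin{assumption}\label{ass}
The drift $b$ is $C^r$, the function $V$ is $C^2$, and $b(\xs)=0$. For all
$x\ne\xs$,
\begin{gather}
\|D^jb(x)\|\le L\|x-\xs\|^{1-j},\qquad 1\le j\le r,\label{eq:smooth}\\
\|x-\xs\|^2\le V(x),\qquad \|\nabla^2V(x)\|\le K.\label{eq:V}
\end{gather}
The noise satisfies $\tr(\sigma\sigma^\top)\le\varsigma^2$ everywhere.
\end{assumption}

For $r=1$, condition \eqref{eq:smooth} says that $b$ is $L$-Lipschitz. For
larger $r$ it is a bound on derivatives that is unchanged by rescaling space.
No convexity is assumed.

A problem is \emph{admissible} if it satisfies Assumption~\ref{ass}, the drift
inequality \eqref{eq:drift}, and $V(0)\le\Delta$. Let $\Nr$ be the least $N$
such that, in each dimension, some algorithm with at most $N$ queries achieves
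$\E V(\hat x)\le\epsilon$ on every admissible problem. Define $\Nd$ in the same
way for deterministic algorithms and $\varsigma=0$.

\subsection{Main complexity theorem}

\begin{theorem}[Price of rate transfer]\label{thm:main}
Let $\kappa=L/\lambda$. There are constants $c,C$ such that, whenever
$\kappa\ge C$, $C\le K\le e^{c\kappa}$ and $\epsilon\le c\Delta$,
\begin{align}
\Nr&\asymp\kappa\,(K\kappa)^{1/(2r+1)}\log\frac\Delta\epsilon
+\frac{K\varsigma^2}{\lambda^2\epsilon},\label{eq:Nr}\\
\Nd&\asymp\kappa\,(\sqrt K\kappa)^{1/r}\log\frac\Delta\epsilon.\label{eq:Nd}
\end{align}
The upper bounds hold for all $\kappa\ge1$, $K\ge2$ and
$\epsilon\le\Delta/2$. When $\varsigma=0$, the lower bounds persist if a query
also returns all derivatives of $b$, and if the error is measured by
$\|\hat x-\xs\|^2$ instead of $V(\hat x)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The hard drifts are $C^\infty$ and
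linear outside a ball, so they also meet the regularity assumptions of
\citet{walton}.

\subsection{Finite-time transfer from the SDE}

The randomized upper bound follows from the next result, proved in
Appendix~\ref{app:transfer}.

\begin{theorem}[Transfer at large stepsizes]\label{thm:transfer}
Let Assumption~\ref{ass} hold, and suppose
$\mathcal L_tV\le-\lambda(t)V+g(t)$ for nonnegative locally integrable
$\lambda$ and $g$. There is a constant $C$ with the following property. If
$\eta\in(0,1)$ and, for all $t$,
\begin{equation}\label{eq:stepsize}
L\alpha(t)\le\tfrac14,\qquad \lambda(t)\alpha(t)\le\tfrac\eta4,\qquad
CKL\{L\alpha(t)\}^{2r+1}\le\eta\lambda(t),
\end{equation}
then the scheme of order $r$ satisfies, for every $n$,
\[
\E V(X_n)\le e^{-(1-\eta)\int_0^{t_n}\lambda}\,\E V(X_0)
+\int_0^{t_n}e^{-(1-\eta)\int_s^{t_n}\lambda}
\{g(s)+CK\varsigma^2\alpha(s)\}\,ds .
\]
For $r=1$, the condition $\|x-\xs\|^2\le V(x)$ may be replaced by
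$\|b(x)\|^2\le L^2V(x)$.
\end{theorem}

Only second moments of the noise are used, and no moment bound on the iterates
is assumed.

\begin{remark}[Convex Lyapunov functions]\label{rem:convex}
The polynomial price comes from nonconvexity of $V$. Suppose $V$ is convex and
$\varsigma=0$, and take the implicit step $x^+=x+hb(x^+)$ with $h=1/(2L)$. A
standard argument applies; see \citet{bullo} for norms. Convexity and
\eqref{eq:drift} give $V(x)\ge(1+h\lambda)V(x^+)$. After $j$ Picard iterations,
$x^+$ is known to within $2^{-j}\|x-\xs\|$. Since $\sqrt V$ is
$\sqrt{K/2}$-Lipschitz, $j=O(\log(K\kappa))$ suffices. The total cost is
$O(\kappa\log(K\kappa)\log(\Delta/\epsilon))$.
\end{remark}

\section{Applying the randomized transfer method}

\subsection{How to apply the method}

\begin{enumerate}
\item \emph{Prove the Lyapunov bound.} Find $V$ and $\lambda$ satisfying
\eqref{eq:drift}.
\item \emph{Identify the constants.} Choose coordinates and bound $L$, $K$ and
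$\varsigma$.
\item \emph{Run the scheme in stages.} In stage $j=1,2,\dots$, take
$\lceil3/(\lambda h_j)\rceil$ steps of size
\begin{equation}\label{eq:stages}
h_j=c\min\Big\{\frac{(K\kappa)^{-1/(2r+1)}}{L},\
\frac{2^{-j}\lambda\Delta}{K\varsigma^2}\Big\}.
\end{equation}
Then $\E V\le2^{-j}\Delta$ at the end of stage $j$; see
Appendix~\ref{app:upper}.
\end{enumerate}

\subsection{Weakly damped dynamics with a nonconvex energy}

Let $b(x)=(J(x)-\gamma I)\nabla V(x)$, where $J(x)$ is skew-symmetric and
$\gamma$ is small. Only $b$ is observed. Suppose Assumption~\ref{ass} holds with
$r=1$ and with $L,K$ of order one, and that $\|\nabla V\|^2\ge V$.

\smallskip\noindent\emph{Generator estimate.}
Skew symmetry gives $b\cdot\nabla V=-\gamma\|\nabla V\|^2\le-\gamma V$, so
$\lambda=\gamma$.

\smallskip\noindent\emph{Transfer.}
Recursion \eqref{eq:eg} reaches accuracy $\epsilon$ with
$O(\gamma^{-4/3}\log(\Delta/\epsilon)+\varsigma^2/(\gamma^2\epsilon))$ queries.
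In comparison, take $V=\|x\|^2$ in the plane and let $J$ be a quarter turn. One
noiseless step of \eqref{eq:rm} multiplies $V$ by
$(1-2\alpha\gamma)^2+4\alpha^2\ge1/(1+\gamma^2)$. That recursion therefore needs
order $\gamma^{-2}\log(\Delta/\epsilon)$ steps under any stepsize rule.

\subsection{Stochastic Heavy Ball}

Let $f\in C^2$ be $\mu$-strongly convex with $L_f$-Lipschitz gradient, and
translate so that $\min f=f(0)=0$. The Heavy Ball drift is
$(v,-\sqrt\mu\,v-\nabla f(x))$. The energy used by \citet{walton} is
\[
W(x,v)=f(x)+\tfrac14\|v\|^2+\tfrac14\|v+\sqrt\mu\,x\|^2 .
\]

\noindent\emph{Generator estimate.}
Along the drift, $W$ has derivative
$-\frac{\sqrt\mu}2(\|v\|^2+x\cdot\nabla f(x))$. By strong convexity this is at
most $-\frac{\sqrt\mu}2W$.

\smallskip\noindent\emph{Theorem assumptions.}
Use the coordinates $(\sqrt{L_f}\,x,v)$. The drift is then
$2\sqrt{L_f}$-Lipschitz, and the Hessian of $W$ is bounded by a constant. Since
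$\|\nabla f\|^2\le2L_ff$, we also have $\|b\|^2\le CL_fW$. The last sentence of
Theorem~\ref{thm:transfer} applies with $\kappa\asymp\sqrt{L_f/\mu}$.

\smallskip\noindent\emph{Transfer.}
The cost is
$O((L_f/\mu)^{2/3}\log(\Delta/\epsilon)+\varsigma^2/(\mu\epsilon))$. On a
quadratic of curvature $L_f$, the Euler update has determinant
$1-h\sqrt\mu+h^2L_f$. Stability forces $h\le\sqrt\mu/L_f$, so the same Lyapunov
calculation transferred through \eqref{eq:rm} gives the factor $L_f/\mu$.
Methods designed for this particular problem achieve $\sqrt{L_f/\mu}$, using
structure beyond the Lyapunov inequality.

\section{Conclusion and extensions}

A smooth Lyapunov bound can always be converted into an algorithm, and
Theorem~\ref{thm:main} gives the worst-case cost up to constants. Relative to
the continuous-time rate, the overhead is $(K\kappa)^{1/(2r+1)}$ with
randomization and $(\sqrt K\kappa)^{1/r}$ without it.

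The lower bounds use a dimension polynomial in the number of queries, and
require $K$ to exceed a constant. They leave open the complexity in fixed
dimension and for structured drifts. Rates slower than exponential, Markovian
noise, and diffusions in which the noise itself causes convergence would need
further arguments.

\appendix

\section{Finite-time transfer}\label{app:transfer}

This appendix bounds the error of the curve \eqref{eq:picard} and then proves
Theorem~\ref{thm:transfer}. We write $\|Z\|_{2}=(\E\|Z\|^2)^{1/2}$. Since
$V\ge0$ and $\|\nabla^2V\|\le K$, we have $\|\nabla V\|^2\le2KV$. Hence
\begin{equation}\label{eq:sqrt}
\big|\sqrt{V(x)}-\sqrt{V(y)}\big|\le\sqrt{K/2}\,\|x-y\|.
\end{equation}

\begin{lemma}[Predictor error]\label{lem:predictor}
Let $Lh\le1/4$, let $\phi$ solve $\phi'=b(\phi)$ with $\phi(0)=x$, and put
$\mathcal E=L(Lh)^r\|x-\xs\|+\varsigma$. Then
\[
\|\pi(h)-\phi(h)\|_2\le Ch\mathcal E,\qquad \|\Xi\|_2\le C\mathcal E .
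\]
If $r=1$, then also $\|\Xi\|_2\le C(Lh\|b(x)\|+\varsigma)$.
\end{lemma}

\begin{proof}
The derivative $\phi^{(j+1)}$ is a sum of terms
$D^ib(\phi)[\phi^{(j_1)},\dots,\phi^{(j_i)}]$ with $j_1+\dots+j_i=j$. Induction
using \eqref{eq:smooth}, followed by Gr\"onwall's inequality, gives
\[
\|\phi^{(j)}(t)\|\le CL^j\|\phi(t)-\xs\|\le CL^je^{Lt}\|x-\xs\|,
\qquad 1\le j\le r+1 .
\]
Put $m(t)=(1+t/h)^re^{Lt}$. We have $|l_i(t)|\le Cm(t)$ for $t\ge0$. The
interpolation remainder formula, applied in each direction, gives
\[
\Big\|\phi'(t)-\sum_il_i(t)\,b(\phi(s_i))\Big\|
\le Cm(t)L(Lh)^r\|x-\xs\| .
\]
Let $e_j=\max_i\|\pi_j(s_i)-\phi(s_i)\|_2$. Then \eqref{eq:picard} yields
\begin{equation}\label{eq:picarderror}
\|\pi_{j+1}'(t)-\phi'(t)\|_2\le Cm(t)(\mathcal E+Le_j).
\end{equation}
Integrating gives $e_{j+1}\le Ch(\mathcal E+Le_j)$, while
$e_0\le CLh\|x-\xs\|$. By induction,
$e_{j}\le C\{(Lh)^{j+1}\|x-\xs\|+h\mathcal E\}$ for $j<r$. In particular
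$Le_{r-1}\le C\mathcal E$. Now \eqref{eq:picarderror} gives
\[
\|\pi'(t)-\phi'(t)\|_2\le Cm(t)\mathcal E,\qquad
\|\pi(t)-\phi(t)\|_2\le Ctm(t)\mathcal E .
\]
Taking $t=h$ proves the first claim. The same bounds give
$\|b(\pi(t))-\pi'(t)\|_2\le C(1+Lt)m(t)\mathcal E$. Square this and integrate
against $h^{-1}e^{-t/h}\,dt$. Since $2L\le1/(2h)$, the result is at most
$C\mathcal E^2$. The last query adds variance at most $\varsigma^2$, which
proves the second claim.

For $r=1$ we have $\Xi=H(x+\tau G)-G$ with $G=H(x)$. Therefore
$\|\Xi\|_2\le2\varsigma+L\|\tau G\|_2\le2\varsigma+\sqrt2Lh(\|b(x)\|+\varsigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Condition on the past at step $n$. Write $x=X_n$, $h=\alpha_n$,
$u=\int_{t_n}^{t_{n+1}}\lambda>0$ and $\Gamma=\int_{t_n}^{t_{n+1}}g$. Integrating
the generator inequality over $[t_n,t_{n+1})$ gives, at every point,
\begin{equation}\label{eq:integrated}
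h\,b\cdot\nabla V\le-uV+\Gamma+\tfrac12K\varsigma^2h^2 .
\end{equation}
The variables $Y$, $\pi'(\tau)$ and $\Xi$ are square integrable, so all
expectations below are finite. Apply \eqref{eq:exp} to $V(\pi(t))$,
conditionally on $\pi$, and apply Taylor's inequality at $Y$. This gives
\begin{align*}
\E V(Y)&=V(x)+h\E[\nabla V(Y)\cdot\pi'(\tau)],\\
\E V(X^+)&\le\E V(Y)+h\E[\nabla V(Y)\cdot\{b(Y)-\pi'(\tau)\}]
+\tfrac12Kh^2\E\|\Xi\|^2 .
\end{align*}
Adding these and using \eqref{eq:integrated},
\[
\E V(X^+)\le V(x)-u\E V(Y)+\Gamma+\tfrac12K\varsigma^2h^2
+\tfrac12Kh^2\E\|\Xi\|^2 .
\]
By \eqref{eq:sqrt} and Young's inequality,
$\frac u{1+u}V(X^+)\le uV(Y)+\frac12Kh^2\|\Xi\|^2$. Under either version of the
lower bound on $V$, Lemma~\ref{lem:predictor} gives
$\E\|\Xi\|^2\le C\{L^2(Lh)^{2r}V(x)+\varsigma^2\}$. Consequently
\[
\frac{1+2u}{1+u}\,\E V(X^+)
\le\{1+CK(Lh)^{2r+2}\}V(x)+\Gamma+CK\varsigma^2h^2 .
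\]
If the constant in \eqref{eq:stepsize} is large enough, the factor in braces is
at most $e^{\eta u/2}$. Since $u\le\eta/4$, we also have
$\frac{1+u}{1+2u}\le e^{-u/(1+2u)}\le e^{-(1-\eta/2)u}$. Thus
\[
\E V(X^+)\le e^{-(1-\eta)u}\{V(x)+\Gamma+CK\varsigma^2h^2\}.
\]
Iterating, and using $h^2=\int_{t_n}^{t_{n+1}}\alpha$, proves the theorem.
\end{proof}

\section{Construction of the hard drifts}\label{app:hard}

This appendix builds the clock and the register, joins them into a block, and
shows that many queries are needed to pass through one block.

\subsection{Additional notation and conventions}

All functions constructed here are $C^\infty$. A map is \emph{controlled} if it
and its derivatives up to order $r+2$ are bounded by constants. Constants never
depend on the dimension or on the parameters $\ell,T,A$ introduced below.

Fix a smooth nonincreasing $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$
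and $0$ on $[1,\infty)$. For $t_1<t_2$ put
\[
\chi_{t_1,t_2}(t)=\chi\Big(\frac{t-t_1}{t_2-t_1}\Big),\qquad
\bar\chi_{t_1,t_2}=1-\chi_{t_1,t_2}.
\]
For constants $0<t_1<t_2$, the function $\chi_{t_1,t_2}(\|\cdot\|)$ is controlled
in every dimension.

\subsection{The clock}

The next lemma gives a flow that, away from the far end of a hidden curve,
either dissipates a potential $P$ or advances a phase $\theta$.

\begin{lemma}[Clock]\label{lem:clock}
Let $\ell\ge4$ be an integer and let $u_0,\dots,u_{\ell+1}\in\R^m$ be
orthonormal. There are a constant $\delta\in(0,1)$, functions $P,\psi_0\ge0$ and
a vector field $a$ on $\R^m$, and a function $\theta$ on
$\Omega=\{\|\nabla P\|<4\delta\}$, with the following properties.
\begin{enumerate}
\item[\rm(a)] The maps $P-\|z\|^2$, $a+2z$, $\psi_0$ and $\nabla\theta$ are
controlled.
\item[\rm(b)] We have $a\cdot\nabla P\le-\|\nabla P\|^2+\psi_0$ on $\R^m$, and
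$\frac12\le a\cdot\nabla\theta\le\frac32$ on $\Omega$.
\item[\rm(c)] Let $0\le i\le\ell-4$, and suppose $z\cdot u_j<1/2$ for all $j>i$.
Then $\psi_0=0$ near $z$, and $P$, $a$ and $\theta$ near $z$ can be computed
from $u_0,\dots,u_{i+3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The curve.}
Let $\xi(t)=\exp\{-1/t-1/(4-t)\}$ on $(0,4)$, and $\xi=0$ elsewhere. For $s>0$
let $\gamma_0(s)$ be the unit vector in the direction of
$\sum_{j\ge0}\xi(s-j)u_j$. It equals $u_0$ on $(0,1]$, and we set
$\gamma_0=u_0$ for $s\le0$. Define
\[
\gamma(s)=\varrho(s)\gamma_0(s),\qquad
\varrho(s)=\int_0^s\chi_{2,3}(t)\,dt,\qquad -2\le s\le\ell+2 .
\]
Then $\gamma(s)=su_0$ for $s\le1$, and
$\gamma\cdot\gamma'=\varrho\varrho'\ge0$ for $s\ge0$.

For $s>1$, two consecutive coordinates of $\gamma_0(s)$ are positive. Their ratio
$\xi(s-j-1)/\xi(s-j)$ has positive derivative on the interval where both are
positive, because $(\log\xi)''<0$. Hence $\gamma$ is injective and
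$\gamma'\ne0$. For $s\ge3$, replacing $s$ by $s+1$ only shifts the coordinates.
If $t-s>6$, then $\gamma(s)\perp\gamma(t)$ and $\|\gamma(t)\|\ge2$. By
compactness, $\gamma$ is controlled and
\begin{equation}\label{eq:chord}
\|\gamma(s)-\gamma(t)\|\ge c\min\{1,|s-t|\}.
\end{equation}

\emph{Tube coordinates.}
For a small constant $\rho_0\le1$, let $O$ be the set of points
\[
z=\gamma(s)+\nu,\qquad -1<s<\ell+1,\quad\nu\perp\gamma'(s),\quad\|\nu\|<\rho_0 .
\]
This representation is unique. Indeed, by \eqref{eq:chord} two parameters for
the same $z$ differ by at most $C\rho_0$. Both are critical points of
$t\mapsto\|z-\gamma(t)\|^2$, which is strictly convex between them. The implicit
function theorem shows that $O$ is open, with
\[
\nabla s=\frac{\gamma'(s)}{\|\gamma'(s)\|^2-\nu\cdot\gamma''(s)},\qquad
\nabla\|\nu\|^2=2\nu .
\]
The denominator is at least a constant. Repeated differentiation shows that
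$\nabla s$, $\nu$ and $\mathbf t=\nabla s/\|\nabla s\|^2$ are controlled.

Fix a smooth convex $\omega_0$ that vanishes on $(-\infty,0]$ and is positive on
$(0,\infty)$. Put
\[
\omega(s)=\omega_0(-s)+\omega_0(s-\ell),\qquad
U=\{\|\nu\|^2+\omega(s)\}/\rho\ \text{ on }O,
\]
and $U=\infty$ off $O$. Choose the constant $\rho$ so small that $U\le6$ implies
$\|\nu\|\le\rho_0/2$ and $-\frac12\le s\le\ell+\frac12$. Then $\{U\le6\}$ is a
compact subset of $O$. Every function of $U$ used below is constant for
$U\ge5$, so it is smooth on $\R^m$.

The two terms of $\rho\nabla U=2\nu+\omega'(s)\nabla s$ are orthogonal, and
convexity gives $|\omega'|\ge\omega$ on $O$. Thus $\|\nabla U\|\ge c$ when
$1\le U\le6$. Also $U<1$ on a ball of constant radius about $0$, so $U\ge1$
implies $\|z\|\ge c$.

\emph{The potential.}
For a constant $\Lambda$, set
\[
P=\bar\chi_{2,3}(U)\|z\|^2+\Lambda\int_0^U\chi_{3,4}(t)\,dt .
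\]
Then $\nabla P=2\bar\chi_{2,3}(U)z+\mu\nabla U$, where
$\mu=\bar\chi_{2,3}'(U)\|z\|^2+\Lambda\chi_{3,4}(U)\ge0$. We bound this gradient
below in three regions.
\begin{itemize}
\item If $1\le U\le3$, then $\mu\ge\Lambda$ and $\|z\|\le4$. Taking $\Lambda$
large gives $\|\nabla P\|\ge1$.
\item If $U\ge4$, then $\|\nabla P\|=2\|z\|\ge c$.
\item If $3\le U\le4$ and $s\le1$, the curve is straight, so
$\rho\,z\cdot\nabla U=2\|\nu\|^2+s\omega'(s)\ge0$. Hence
$z\cdot\nabla P\ge2\|z\|^2$ and $\|\nabla P\|\ge c$.
\end{itemize}
For a small constant $\delta$, the set $\Omega$ therefore lies in the union of
the disjoint open sets
\[
O_+=\{U<1\},\qquad O_-=\{3<U<4,\ s>1\}.
\]

\emph{The field.}
We move forward along the curve in $O_+$ and backward in $O_-$. Put
$\theta=\pm s$ on $O_\pm$, and
\[
\eta_+=\chi_{1,2}(U),\qquad
\eta_-=\bar\chi_{2,3}(U)\chi_{4,5}(U)\bar\chi_{0,1}(s),\qquad
a=-\nabla P+(\eta_+-\eta_-)\mathbf t .
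\]
Let $\psi_0=\Lambda\eta_+\omega_0'(s-\ell)/\rho$. Property (a) follows from the
bounds above. On $O_\pm$ we have
$a\cdot\nabla\theta=1\mp\nabla s\cdot\nabla P$, which lies in $[\frac12,\frac32]$
on $\Omega$ after decreasing $\delta$.

Note that $\mathbf t\cdot\nabla U=\omega'(s)/\rho$. Where $\eta_+>0$ we have
$P=\Lambda U$, so $\eta_+\mathbf t\cdot\nabla P\le\psi_0$. Where $\eta_->0$ we
have $s\ge0$. There $\omega'(s)\ge0$, and $\mathbf t\cdot z$ is a positive
multiple of $\gamma\cdot\gamma'\ge0$. Thus $\eta_-\mathbf t\cdot\nabla P\ge0$.
This proves (b).

\emph{Locality.}
Let $z$ be as in (c), and suppose $U(z)\le6$ and $s=s(z)\ge2$. The vector
$\gamma(s)$ has norm at least $2$ and at most four nonzero coordinates, all
positive. Hence $\gamma(s)\cdot u_j\ge1$ for some $j>s-4$. Then
$z\cdot u_j\ge1/2$, which forces $j\le i$. So $U(z)\le6$ always implies
$s(z)<i+4\le\ell$.

The part of the curve with $s<i+4$ involves only $u_0,\dots,u_{i+3}$. From it we
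can decide whether $U(z)\le6$ and, if so, compute $s$ and $\nu$ near $z$.
Otherwise $z\notin\Omega$, and near $z$ we have $a=-2z$ and
$P=\|z\|^2+\Lambda\int_0^\infty\chi_{3,4}$. In both cases $\psi_0$ vanishes near
$z$.
\end{proof}

\subsection{The register}

From now on, $T\ge10$ and $1\le\log A\le T/2$. A \emph{signal} is a smooth map
$F:\R\to\R^m$ with support in $(2T,3T)$ such that
\begin{equation}\label{eq:signal}
\|F^{(j)}\|\le C_F\ \ (0\le j\le r),\qquad
\Big\|A\int_\theta^\infty F\Big\|\le1\ \ (\theta\in\R),
\end{equation}
and such that the \emph{key} $k=A\int_\R F$ is a unit vector. The constant $C_F$
is fixed by the two explicit signals in Lemma~\ref{lem:hide}. Put
\[
\psi_1(y)=\chi_{1/4,1/2}(\|y-k\|).
\]
The next lemma gives a periodic equation $dy/d\theta=f(\theta,y)$, together with
a bounded function that decreases unless $y$ is near the key.

\begin{lemma}[Register]\label{lem:register}
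There are maps $f:\R\times\R^m\to\R^m$ and $Q:\R\times B(0,7)\to[-1,1]$, both
$5T$-periodic in $\theta$, such that
\begin{equation}\label{eq:countdown}
\partial_\theta Q+f\cdot\nabla_yQ\le-\frac1{5T}+C\psi_1(y).
\end{equation}
The first two derivatives of $Q$ are bounded by $CA^2$. The map $f+y$ vanishes
for $\|y\|\ge4$, and it and its derivatives up to order $r$ are bounded by
constants. The value $f(\theta,y)$ depends on the signal only through
$F(\theta\bmod5T)$.
\end{lemma}

\begin{proof}
Let $w$ be the convolution of $\min\{\theta-T,\ \log A,\ (4T-1-\theta)_+\}$ with
a fixed smooth even probability density supported in $[-\frac12,\frac12]$. Then
$w'$ is controlled and $w\le\log A$. Moreover $w=\theta-T$ for $\theta\le T$,
$w\ge0$ for $\theta\ge T$, $w=\log A$ on $[2T,3T]$, and $w=0$ for
$\theta\ge4T$. For $0\le\theta\le5T$ define
\begin{align*}
f(\theta,y)&=-y+\chi_{4T+1,4T+2}(\theta)\,\chi_{3,4}(\|y\|)\,
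\{(1-w'(\theta))y+F(\theta)\},\\
\Upsilon(\theta,y)&=e^{w(\theta)}y+A\int_\theta^\infty F,\\
Q(\theta,y)&=1-\frac\theta{5T}
-\chi_{4T,4T+1}(\theta)\,\psi_1(\Upsilon(\theta,y)).
\end{align*}
Near both ends of $[0,5T]$ we have $f=-y$. For $\theta\le1$ and $\|y\|<7$ we
have $\|\Upsilon-k\|\le7e^{1-T}<1/4$, so $Q=-\theta/(5T)$. For $\theta\ge4T+1$ we
have $Q=1-\theta/(5T)$. Thus $f$ and $Q$ have smooth periodic extensions. The
first two derivatives of $\Upsilon$ are at most $CA$ for $\|y\|<7$, which gives
the bounds on $Q$. The claims about $f$ follow from its formula.

Since $e^w=A$ on the support of $F$, the quantity $\Upsilon$ is conserved by the
linear equation $dy/d\theta=-w'y+F$. We check that $f$ equals this linear field
wherever $\chi_{4T,4T+1}(\theta)\nabla\psi_1(\Upsilon)\ne0$. If $\theta\le T$,
both are $-y$. If $T\le\theta\le4T+1$, then $w\ge0$, so
$\|y\|\le\|\Upsilon\|+1\le5/2$ and both cutoffs in $f$ equal one. Therefore
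\[
\partial_\theta Q+f\cdot\nabla_yQ
=-\frac1{5T}-\chi_{4T,4T+1}'(\theta)\,\psi_1(\Upsilon).
\]
On $[4T,4T+1]$ we have $\Upsilon=y$, and \eqref{eq:countdown} follows.
\end{proof}

\subsection{One block}

\begin{proposition}[Block]\label{prop:block}
Given a clock, a signal and a unit vector $v\in\R^m$, write
$x=(z,y,p)\in\R^{3m}$, $q=p\cdot v$ and $x^\circ=(0,0,6v)$. There are a constant
$R>7$, a field $b$ and a function $V$ with the following properties.
\begin{enumerate}
\item[\rm(a)] For $\|x\|\ge3R$, $b=-x$ and $V=\|x\|^2$. On $B(x^\circ,1)$,
$b=-(x-x^\circ)$ and $V=\|x-x^\circ\|^2$.
\item[\rm(b)] On $B(0,3R)\setminus B(x^\circ,\frac12)$, we have $c\le V\le C$ and
$b\cdot\nabla V\le-c/T$.
\item[\rm(c)] Everywhere, $\|D^jb\|\le C$ for $1\le j\le r$, and
$\|\nabla^2V\|\le CA^2$.
\item[\rm(d)] Suppose $q<1$, $y\cdot k<\frac12$, and $\psi_0=0$ near $z$. Then
$b$ near $x$ can be computed from $P,a,\theta$ near $z$ and, if $z\in\Omega$,
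from $F$ near $\theta(z)\bmod5T$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{A coarse Lyapunov function.}
Let $G(y)=\bar\chi_{4,5}(\|y\|)\|y\|^2$. Choose a constant $C_1$ so that the
controlled function $W_0=P(z)+G(y)-\|z\|^2-\|y\|^2+C_1$ is nonnegative. Put
\[
W=\|x-x^\circ\|^2+\chi_{4,5}(q)W_0 .
\]
For $q\le5$, the derivative of $W$ in the direction $(0,0,v)$ is at most
$2(q-6)\le-2$. For $q\ge5$, we have $W=\|x-x^\circ\|^2$. Hence
\begin{equation}\label{eq:gradW}
\|\nabla W\|\ge1\quad\text{outside }B(x^\circ,\tfrac12).
\end{equation}

\emph{The driven field.}
Define $b^{(1)}=(b_z,b_y,b_p)$ by
\begin{align*}
b_z&=a(z),\\
b_y&=-y+\chi_{2\delta,3\delta}(\|\nabla P(z)\|)
\{y+(a\cdot\nabla\theta)(z)\,f(\theta(z),y)\},\\
b_p&=\{\psi_0(z)+\psi_1(y)+\bar\chi_{1,2}(q)\}v-\bar\chi_{7,8}(\|p\|)p .
\end{align*}
Suppose $q\le4$, so that $W=P+G+\|p-6v\|^2+C_1$. We differentiate the three
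terms along $b^{(1)}$. The first is bounded by Lemma~\ref{lem:clock}(b). For the
second, $\nabla G$ is a nonnegative multiple of $y$ and vanishes for
$\|y\|\le4$. When $\|y\|\ge4$, the vector $b_y$ is $-y$ times a factor of at
least $1/2$. Thus $b_y\cdot\nabla G\le-\mathbf 1_{\{\|y\|\ge5\}}$. The third
derivative is
\[
2(q-6)\{\psi_0+\psi_1+\bar\chi_{1,2}(q)\}-2\bar\chi_{7,8}(\|p\|)(\|p\|^2-6q)
\le-\psi_0-\psi_1-\mathbf 1_{\{q\ge2\}}-\mathbf 1_{\{\|p\|\ge8\}} .
\]
Adding the three bounds gives, for $q\le4$,
\begin{equation}\label{eq:coarse}
b^{(1)}\cdot\nabla W\le-\psi_1-\delta^2\mathbf 1_{S^c},\qquad
S=\{\|\nabla P\|\le\delta,\ \|y\|\le5,\ q\le2,\ \|p\|\le8\}.
\end{equation}

\emph{Gluing.}
On $S$ the decrease will come from $Q$. Define the controlled cutoff
\[
\zeta=\chi_{\delta,2\delta}(\|\nabla P\|)\,\chi_{5,6}(\|y\|)\,
\chi_{2,3}(q)\,\chi_{8,9}(\|p\|).
\]
On $S$ we have $\zeta=1$ and $\nabla\zeta=0$. The support of $\zeta$ lies in
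\[
S'=\{\|\nabla P\|\le2\delta,\ \|y\|\le6,\ q\le3,\ \|p\|\le9\},
\]
which is contained in a ball of constant radius by Lemma~\ref{lem:clock}(a).
Take $R>7$ with $S'\subset B(0,R)$, and a constant $c_0\le1/8$. Set
\begin{align*}
b&=\chi_{R,2R}(\|x\|)\big\{\chi_{3,4}(q)b^{(1)}
-\tfrac12\bar\chi_{3,4}(q)\nabla W\big\}-\bar\chi_{R,2R}(\|x\|)x,\\
V&=\|x\|^2+\chi_{2R,3R}(\|x\|)(W-\|x\|^2)+c_0\zeta\,Q(\theta(z),y).
\end{align*}
The function $W-\|x\|^2$ has gradient at most $C$ and size at most
$C(1+\|x\|)$. Thus $\|\nabla V-2x\|\le C$ for $\|x\|\ge R$, with $C$ independent
of $R$. Fix $R$ so large that $x\cdot\nabla V\ge1$ for $\|x\|\ge R$.

Properties (a) and (c) follow from these formulas and
Lemmas~\ref{lem:clock} and~\ref{lem:register}. The bounds on $V$ in (b) follow
from $W\ge\|x-x^\circ\|^2$ and $|c_0\zeta Q|\le1/8$. In the situation of (d) we
have $\|y-k\|>1/2$. Then $\psi_0$, $\psi_1$, $\bar\chi_{1,2}(q)$ and
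$\bar\chi_{3,4}(q)$ all vanish near $x$, which proves (d).

\emph{The drift inequality.}
On $S'$ we have $b=b^{(1)}$, $b_y=(a\cdot\nabla\theta)f$ and $V=W+c_0\zeta Q$.
By \eqref{eq:countdown} and \eqref{eq:coarse},
\[
b\cdot\nabla V\le-\psi_1-\delta^2\mathbf 1_{S^c}
+c_0\zeta\,(a\cdot\nabla\theta)\Big\{-\frac1{5T}+C\psi_1\Big\}
+c_0Q\,b\cdot\nabla\zeta .
\]
The last term is at most $Cc_0\mathbf 1_{S^c}$, and
$\frac12\le a\cdot\nabla\theta\le\frac32$. For a small constant $c_0$, the right
side is therefore at most $-c_0/(10T)$ on $S$ and at most $-\delta^2/2$ on
$S'\setminus S$.

Next let $x\notin S'\cup B(x^\circ,\frac12)$ with $\|x\|\le2R$. Then
$\nabla V=\nabla W$, and $b$ is a convex combination of $b^{(1)}$,
$-\frac12\nabla W$ and $-x$. The first has positive weight only if $q\le4$, and
the last only if $\|x\|\ge R$. By \eqref{eq:coarse}, \eqref{eq:gradW} and the
choice of $R$, we get $b\cdot\nabla V\le-\min\{\delta^2,\frac12\}$. Finally, if
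$\|x\|\ge2R$, then $b\cdot\nabla V=-x\cdot\nabla V\le-1$. This proves (b).
\end{proof}

\subsection{The number of queries needed for one block}

Here a query may return all derivatives of $b$ at the query point.

\begin{lemma}[Hard blocks]\label{lem:hide}
Let $T\ge C$ and $\eta>0$. For all sufficiently large $m$, the following hold.
\begin{enumerate}
\item[\rm(a)] There are an integer $n\ge cT(A^2T)^{1/(2r+1)}$ and a finitely
supported law on blocks such that, for each deterministic algorithm, the first
$n$ queries avoid $B(x^\circ,1)$ with probability at least $1-\eta$.
\item[\rm(b)] Let $n=\lceil T(AT)^{1/r}\rceil$. For each deterministic algorithm
there is a block on which its first $n$ queries avoid $B(x^\circ,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth probability density with compact support in $(0,1)$. For an open
interval $I$, let $\varphi_I$ be its affine rescaling to a probability density on
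$I$. If $|I|\le1$, then $|\varphi_I^{(j)}|\le C|I|^{-r-1}$ for $0\le j\le r$.

\emph{(a)} Let $M=\lceil T(A^2T)^{1/(2r+1)}\rceil$,
$n=\lfloor M/(144R^2)\rfloor$ and $\ell=3n+4$. Draw the \emph{labels}
\[
u_0,\dots,u_{\ell+1},\quad k_1,\dots,k_M,\quad v
\]
uniformly without replacement from the standard basis of $\R^m$. Divide
$(2T,3T)$ into equal open intervals $I_1,\dots,I_M$, and set
\[
F=\frac1{A\sqrt M}\sum_{j=1}^M\varphi_{I_j}k_j,\qquad
k=\frac1{\sqrt M}\sum_{j=1}^Mk_j .
\]
This is a signal, since $A^{-1}M^{-1/2}(M/T)^{r+1}\le C$ and the $k_j$ are
orthonormal.

We reveal labels as the algorithm runs. After $i$ queries, the revealed labels
are $u_0,\dots,u_{3i}$ and at most $i$ of the $k_j$. The label $v$ is never
revealed. Call the next query $(z,y,p)$ \emph{lucky} if it has norm at most $3R$
and one of $z,y,p$ has inner product at least $1/(4\sqrt M)$ with an unrevealed
label.

Consider a query that is not lucky. If its norm exceeds $3R$, then $b=-x$
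nearby. Otherwise $q<1$, $z\cdot u_j<1/2$ for $j>3i$, and
\[
y\cdot k<3R\sqrt{n/M}+\tfrac14\le\tfrac12 .
\]
By Lemma~\ref{lem:clock}(c) and Proposition~\ref{prop:block}(d), the answer can
then be computed from $u_0,\dots,u_{3i+3}$ and at most one $k_j$, whose index is
determined by $\theta(z)$. We reveal these labels. In either case the query lies
outside $B(x^\circ,1)$.

Now consider the simulated run in which every query, lucky or not, is answered
by this recipe. It agrees with the true run up to the first lucky query. In the
simulated run each query is a function of the labels revealed so far. Given
these, each unrevealed label is uniform among the unused basis vectors. A query
of norm at most $3R$ has at most $144R^2M$ coordinates of size
$1/(4\sqrt M)$ or more, and there are at most $CM$ labels. The probability that
any of the first $n$ queries is lucky is therefore at most $CM^3/(m-CM)$. This
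is at most $\eta$ for large $m$.

\emph{(b)} Let $\ell=3n+4$ and draw labels $u_0,\dots,u_{\ell+1},k,v$ as before.
Define lucky queries with threshold $1/4$, and never reveal $k$ or $v$. Run the
simulation with $F=0$ in the recipe. The same count shows that, for large $m$,
some choice of labels produces no lucky query among the first $n$. Fix that
choice.

Divide $(2T,3T)$ into $2n$ equal open intervals. At least $n$ of them, say
$I_1,\dots,I_n$, contain none of the phases $\theta(z)\bmod5T$ used in the
simulation. Set
\[
F=\frac1{An}\sum_{j=1}^n\varphi_{I_j}k .
\]
This is a signal with key $k$, since $(An)^{-1}(n/T)^{r+1}\le C$. It vanishes
near every queried phase. So the true run on this block coincides with the
simulated run, and avoids $B(x^\circ,1)$.
\end{proof}

\section{Proof of the main complexity theorem}\label{app:main}

\subsection{Upper bounds}\label{app:upper}

For \eqref{eq:Nr}, start at $0$ and use the stages \eqref{eq:stages}, omitting
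the second entry of the minimum if $\varsigma=0$. If $c$ is small, then
\eqref{eq:stepsize} holds with $\eta=1/2$. Apply Theorem~\ref{thm:transfer} with
$g=K\varsigma^2h_j/2$. If $\E V\le2^{1-j}\Delta$ at the start of stage $j$, then
at its end
\[
\E V\le e^{-3/2}2^{1-j}\Delta+CK\varsigma^2h_j/\lambda\le2^{-j}\Delta .
\]
Summing $(r^2+1)\lceil3/(\lambda h_j)\rceil$ over
$j\le\lceil\log_2(\Delta/\epsilon)\rceil$ gives the upper bound in \eqref{eq:Nr}.

For \eqref{eq:Nd}, use the deterministic step $x^+=\pi(h)$. By \eqref{eq:drift},
$V(\phi(h))\le e^{-\lambda h}V(x)$. Lemma~\ref{lem:predictor} and \eqref{eq:sqrt}
give
\[
\sqrt{V(x^+)}\le\{e^{-\lambda h/2}+C\sqrt K(Lh)^{r+1}\}\sqrt{V(x)} .
\]
With $Lh=c(\sqrt K\kappa)^{-1/r}$, the factor is at most $1-\lambda h/8$. Thus
$C(\lambda h)^{-1}\log(\Delta/\epsilon)$ steps suffice.

\subsection{Lower bounds without noise}

\emph{Nesting the blocks.}
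Replace each block $(b,V)$ by $(b(3Rx)/(3R),\,V(3Rx)/(3R)^2)$. Its outer ball
becomes $B(0,1)$. With $o=x^\circ/(3R)$ and $\beta=1/(6R)$, the ball
$B(x^\circ,1)$ becomes $B(o,2\beta)\subset B(0,\frac13)$.

Take rescaled blocks $(b_j,V_j,o_j)$, $0\le j<J$, in the same dimension. Put
$x_0=0$, $x_{j+1}=x_j+\beta^jo_j$, $B_j=B(x_j,\beta^j)$ and $\xs=x_J$. On
$B_j\setminus B_{j+1}$ define
\[
b(x)=\beta^jb_j\big(\beta^{-j}(x-x_j)\big),\qquad
V(x)=\beta^{2j}V_j\big(\beta^{-j}(x-x_j)\big).
\]
Outside $B_0$ let $b=-x$ and $V=\|x\|^2$. On $B_J$ let $b=-(x-\xs)$ and
$V=\|x-\xs\|^2$. By Proposition~\ref{prop:block}(a), the pieces join smoothly.

We have $\|\xs-x_j\|\le\beta^j/3$ for every $j$. So on $B_j\setminus B_{j+1}$,
the distance $\|x-\xs\|$ lies between $\frac23\beta^{j+1}$ and $2\beta^j$.
Proposition~\ref{prop:block}(b) and (c) now give, on the whole space and for
$1\le i\le r$,
\[
V\asymp\|x-\xs\|^2,\qquad\|\nabla^2V\|\le CA^2,\qquad
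b\cdot\nabla V\le-\frac cTV,\qquad\|D^ib\|\le C\|x-\xs\|^{1-i}.
\]
The constants do not depend on $J$.

\emph{Counting queries.}
Let $E_j$ be the event that the first $jn$ queries avoid $B_j$. For a
deterministic algorithm this event depends only on blocks $0,\dots,j-1$, since
these determine $B_j$ and all answers outside it. Fix those blocks and suppose
$E_j$ holds. Until they enter $B_{j+1}$, the next $n$ queries are those of a
deterministic algorithm applied to block $j$.

Using Lemma~\ref{lem:hide}(b), we can therefore choose the blocks one after
another so that $E_J$ holds. Alternatively, draw them independently from the law
in Lemma~\ref{lem:hide}(a), with $\eta=1/(2J)$. Then $\mathbb P(E_J)\ge1/2$ for
every deterministic algorithm. Averaging over the seed shows that each
randomized algorithm has a fixed instance with $\mathbb P(E_J)\ge1/2$. Count the
output as one more query. If the algorithm makes fewer than $Jn$ queries, then
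\begin{equation}\label{eq:miss}
\E\|\hat x-\xs\|^2\ge\tfrac12\beta^{2J}.
\end{equation}

\emph{Matching the parameters.}
Multiply $b$ by $L/C$ and $V$ by a constant, so that \eqref{eq:smooth} holds and
$V\ge\|x-\xs\|^2$. Take $T=c\kappa$ and $A=c\sqrt K$ with $c$ small. Then
\eqref{eq:drift} and \eqref{eq:V} hold. The hypotheses on $\kappa$ and $K$ ensure
that $T\ge C$ and $1\le\log A\le T/2$.

The change $(b,V)\mapsto(s\,b(\cdot/s),\,s^2V(\cdot/s))$ preserves
\eqref{eq:drift}, \eqref{eq:smooth} and \eqref{eq:V}. Since $V(0)\le C$, the
choice $s^2=\Delta/C$ makes the problem admissible. The right side of
\eqref{eq:miss} becomes $c\Delta\beta^{2J}$. Let $J$ be the largest integer for
which this exceeds $\epsilon$. If $\epsilon/\Delta$ is below a small constant,
then $J\ge c\log(\Delta/\epsilon)$. The two values of $n$ in
Lemma~\ref{lem:hide} give
\[
\Nr\ge c\,\kappa(K\kappa)^{1/(2r+1)}\log\frac\Delta\epsilon,\qquad
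\Nd\ge c\,\kappa(\sqrt K\kappa)^{1/r}\log\frac\Delta\epsilon .
\]
The argument allowed derivative queries and bounded $\|\hat x-\xs\|^2$, so it
also proves the last sentence of the theorem.

\subsection{The noise term}

This is the standard two-point argument. Let $\varsigma>0$, $d=1$,
$b(x)=-\lambda(x-\xs)/2$ and $V(x)=K(x-\xs)^2/2$, where
$\xs=\pm4\sqrt{\epsilon/K}$. Add independent Gaussian noise of variance
$\varsigma^2$. Both problems are admissible, since $V(0)=8\epsilon\le\Delta$.

Each query contributes $8\lambda^2\epsilon/(K\varsigma^2)$ to the relative
entropy between the two laws of the transcript. Suppose the algorithm makes at
most $K\varsigma^2/(16\lambda^2\epsilon)$ queries. By Pinsker's inequality the
two laws are then within $1/2$ in total variation. On one of the two problems,
$\hat x\xs\le0$ with probability at least $1/4$, and so
$\E V(\hat x)\ge2\epsilon$. Hence $\Nr\ge K\varsigma^2/(16\lambda^2\epsilon)$.

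The noiseless problems above are admissible for every $\varsigma$. Thus $\Nr$ is
at least the larger of the two lower bounds, and so at least half their sum.
This completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
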